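\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}

\title{Global Convergence to the Equilibrium of the LQ-GAN\\ without Monotonicity or Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory can reach an equilibrium without getting closer to it at every step. We use this freedom to analyze the Wasserstein Linear-Quadratic GAN in $N$ dimensions. Gemp and Mahadevan showed that the usual training maps for this game are not quasimonotone, and solved it at a stochastic rate $\mathcal{O}(N/k)$ by applying \emph{Crossing-the-Curl} to $N+1$ subsystems in turn. We prove that the stages are unnecessary. Applied to all parameters at once, the unmodified map converges from every nonsingular generator. Its stochastic rate is $\mathcal{O}(1/k)$, with a leading term that is within a dimension-free factor of the Cram\'er--Rao bound for Gaussian data. For centered data we find a conserved energy and deduce that extragradient and the optimistic gradient method also converge globally at a linear rate. We determine exactly which mixtures of the gradient, consensus and extragradient maps learn a covariance matrix, and we show that uncentered data can produce cycles.
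\end{abstract}

\section{Introduction}
When $f$ is convex, a small step along $-\nabla f(x)$ brings $x$ closer to a minimizer. Monotonicity extends this idea to games, but it asks for more than convergence requires. A satellite slowed by drag on an elliptical orbit moves away from the planet for half of every revolution, and it still comes down. To see why, one tracks its energy in place of its distance. We take this approach to the training of Generative Adversarial Networks (GANs)~\cite{gan}.

Our setting is the Wasserstein Linear-Quadratic GAN (LQ-GAN), in which a linear generator plays against a quadratic discriminator. Gemp and Mahadevan~\cite{gm} proved that a large family of training maps fails to be quasimonotone on this game. Their main result avoids the obstruction by learning the mean, then the variances with a rescaled map, and then a Cholesky factor one row at a time. This procedure has stochastic rate $\mathcal{O}(N/k)$ with high probability. It leaves open whether the training maps themselves solve the game.

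Our contributions are as follows, with all proofs in the Appendix:
\begin{itemize}
\item Global exponential convergence of simultaneous \emph{Crossing-the-Curl} on the full $N$-d LQ-GAN, and a last-iterate stochastic rate $\mathcal{O}(1/k)$ with no stages, rescaling or projection (Theorems~\ref{thm:flow} and~\ref{thm:main}).
\item Global linear convergence of extragradient and the optimistic gradient method for centered data with any positive definite covariance (Theorem~\ref{thm:eg}).
\item A necessary and sufficient condition for a combination of $F$, $J^\top F$ and $-JF$ with nonnegative weights to learn a covariance matrix (Theorem~\ref{thm:lin}).
\item Periodic orbits showing that several of these maps need centered data (Proposition~\ref{prop:cycle}).
\end{itemize}

\section{Generative Adversarial Networks}
A GAN is a zero-sum game $\min_\theta\max_\phi V(\theta,\phi)$ between a generator and a discriminator. Many of its convergence guarantees are local, including those for gradient regularization~\cite{nk}, the consensus algorithm~\cite{con} and gradient penalties~\cite{gp}. \emph{Crossing-the-Curl} was introduced in~\cite{gm} and, as Symplectic Gradient Adjustment, in~\cite{sga}. Daskalakis et al.~\cite{opt} proved convergence of the optimistic method for bilinear games and tested it numerically on covariance learning.

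Two global results are close to our setting. Feizi et al.~\cite{feizi} study a different quadratic objective. In factored variables they prove global stability when the data covariance is the identity, using a log-determinant Lyapunov function. Lei et al.~\cite{lei} learn one-layer generators, including nonlinear ones, to Frobenius error $\epsilon$ from $\tilde{\mathcal{O}}(N^5/\epsilon^2)$ samples. They regularize the discriminator, maximize over it exactly at each step, learn the marginals first and inject noise. We know of no earlier global guarantee for simultaneous training of the unregularized $N$-d LQ-GAN by the maps studied here.

\section{Energy Methods for Equilibrium Dynamics}
Let $F=[-\nabla_\phi V;\nabla_\theta V]$ and let $J$ be its Jacobian. We take the following maps from~\cite{gm}, with $\eta>0$:
\begin{gather*}
F_{cc}=\tfrac12(J^\top-J)F,\qquad F_{\eta cc}=F+2\eta F_{cc},\qquad F_{eg}=(I-\eta J)F,\qquad F_{con}=(I+\eta J^\top)F,\\
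F_{reg}=F+[0;\eta\nabla_\theta|\nabla_\phi V|^2],\qquad F_{lin}=(\alpha I+\beta J^\top-\gamma J)F.
\end{gather*}
The \emph{flow} of a map $F_\bullet$ is $\dot x=-F_\bullet(x)$.

The LQ-GAN is bilinear in the discriminator's weights and the generator's moments, so it is a hidden bilinear game. Conserved energies for such games are known when each hidden coordinate has its own parameters~\cite{vfp,fvp}. That covers a scalar variance, but not the entries of $AA^\top+bb^\top$. Later work on hidden games preconditions the dynamics~\cite{sakos} or keeps them near a well-conditioned initialization~\cite{patel}. Our task is to show that the dynamics keep the generator nonsingular by themselves.

We build on two earlier ideas. Gradient flow for symmetric matrix factorization can be analyzed through $(AA^\top)^{-1}$; see Mohammadi et al.~\cite{moh}. Lemma~\ref{lem:barrier} extends this device to a moving mean. The energy in Lemma~\ref{lem:energy} is related to those of~\cite{feizi,fvp}, and for $N=1$ it is a variant of the conserved energy of the Nos\'e--Hoover thermostat~\cite{hoover}.

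\section{The Linear-Quadratic GAN in Moment Form}
Let the data $y\in\mathbb{R}^N$ have mean $\mu$, covariance $\Sigma\succ0$ and second moment $S=\Sigma+\mu\mu^\top$. The generator is $G(z)=Az+b$, where $z$ has mean $0$ and covariance $I$, and $A$ is $N\times N$. The discriminator is $D(y)=y^\top Wy+w^\top y$ with $W$ symmetric; these weights are called $W_2,w_1$ in~\cite{gm}. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put $\phi=(W,w)$, $\theta=(A,b)$, $x=(\phi,\theta)$ and
\[
P=AA^\top,\qquad R=P+bb^\top,\qquad r=(E,c)=(R-S,\;b-\mu).
\]
Then $V=\EE D(y)-\EE D(G(z))=-\langle\phi,r\rangle$. We measure error by
\[
\Err=|r|^2+|\phi|^2,
\]
which vanishes exactly when $AA^\top=\Sigma$, $b=\mu$ and $\phi=0$.

Let $M=\partial r/\partial\theta$ and $K=MM^\top$. Differentiation gives
\begin{equation}\label{eq:F}
M^\top\phi=(2WA,\;2Wb+w),\qquad F=(r,\,-M^\top\phi),\qquad J=\begin{bmatrix}0&M\\-M^\top&-2W\end{bmatrix},
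\end{equation}
where $W$ acts on both generator components by left multiplication. Hence $F_{cc}=(K\phi,M^\top r)$. With $\lambda=\beta+\gamma$ and $\nu=\gamma-\beta$, the flow of $F_{lin}$ is
\begin{equation}\label{eq:lin}
\dot\phi=-\alpha r-\lambda K\phi,\qquad \dot\theta=M^\top(\alpha\phi-\lambda r)+2\nu WM^\top\phi .
\end{equation}

In every flow above, $\dot A$ is a matrix times $A$. The rank of $A$ is therefore constant, and a singular start cannot succeed. We call a flow \emph{globally convergent} if, from every start with $\det A\ne0$, it exists for all $t\ge0$ and $\Err\to0$. Each map is $\mathcal{O}(\sqrt\Err)$ on bounded sets, so exponential decay of $\Err$ implies that $x$ converges to a single equilibrium.

In~\cite{gm}, $A$ is kept in Cholesky form to make the equilibrium unique. We leave $A$ unconstrained. All our updates commute with $A\mapsto AO$ for orthogonal $O$, so $A$ can be returned to Cholesky form at any time without affecting $(P,b,\phi)$. Near the equilibrium, $\Err$ is then comparable to the squared distance from it.

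\section{Crossing-the-Curl without Stages}
The flow of $F_{cc}$ satisfies $\dot\phi=-K\phi$ and $\dot r=-Kr$, so we need a lower bound on $K$ along the trajectory. Define
\[
B=A^{-1}\big(\tfrac14I+bb^\top\big)A^{-\top},\qquad \tau=2+\frac{1+8|\mu|^2}{4\lambda_{\min}(\Sigma)} .
\]

\begin{lemma}\label{lem:barrier}
Let $\det A\ne0$. Then:
\begin{enumerate}
\item[(a)] $(1+\|B\|)^{-1}I\preceq K\preceq(1+4\|R\|)I$.
\item[(b)] Along the flow of $F_{cc}$, $\;\dot B=I-A^{-1}(\Sigma+cc^\top)A^{-\top}\preceq I-B/\tau$.
\end{enumerate}
\end{lemma}

By (b), an error in the mean only pushes $B$ downward. This is why the mean need not be learned first. Let $\Err_0$ and $\kappa_0$ be the initial values of $\Err$ and $\|B\|$, and let $\kappa=\max(\kappa_0,2\tau)$.

\begin{theorem}\label{thm:flow}
For every $N$, $\mu$, $\Sigma\succ0$ and every start with $\det A\neq0$, the flow of $F_{cc}$ satisfies
\[
\Err(t)\le(1+\kappa_0)^2e^{-2t/(1+\tau)}\,\Err_0 .
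\]
The flow of $F_{\eta cc}$ converges exponentially whenever $\eta>\max(1+\kappa,\,6\tau\sqrt{\Err_0})$.
\end{theorem}

We turn to the stochastic setting. As in Algorithm~1 of~\cite{gm}, the data are sampled and the generator's moments are computed exactly. At step $k$, draw one fresh sample $y_k$, put $\hat r_k=(R_k-y_ky_k^\top,\;b_k-y_k)$, and take an unbiased step along $-F_{cc}$:
\begin{equation}\label{eq:alg}
\phi_{k+1}=\phi_k-\rho_kK_k\phi_k,\qquad \theta_{k+1}=\theta_k-\rho_kM_k^\top\hat r_k,\qquad \rho_k=\frac{2(1+2\kappa)}{k+k_0}.
\end{equation}
Let $L=1+4\|S\|$, and let $v=\EE|yy^\top-S|^2+\EE|y-\mu|^2$ be the variance of one sample of the moments.

\begin{theorem}[Main result]\label{thm:main}
Assume $\EE|y|^8<\infty$ and $\det A_0\ne0$, and let $\delta\in(0,1)$. There is a $k_*$, bounded by a universal polynomial in $\kappa$, $\Err_0$, $\EE|y|^8$ and $1/\delta$, with the following property. For each $k_0\ge k_*$ there is an event $\mathcal{G}$ of probability at least $1-\delta$ such that the iterates~\eqref{eq:alg} satisfy, for all $k\ge0$,
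\[
\EE\big[\Err(x_k)\mathbf{1}_{\mathcal{G}}\big]\le 8(1+2\kappa)^2L^2\,\frac{v}{k+k_0}+\Big(\frac{k_0}{k+k_0}\Big)^2\Err_0 .
\]
The same holds if $\kappa$ is replaced throughout by any larger number.
\end{theorem}

\subsection{Discussion \& Relation to the Stagewise Method}
The empirical moments of $k$ samples have mean squared error exactly $v/k$. For Gaussian data, this is the Cram\'er--Rao bound for unbiased estimates of $(S,\mu)$. From the start $A_0=I$, $b_0=0$ we have $\kappa=2\tau$, so the factor multiplying $v/(k+k_0)$ is bounded in terms of $|\mu|$ and the extreme eigenvalues of $\Sigma$ alone. Apart from $v$ itself, the dimension affects only $k_0$ and $\Err_0$, and hence only the $\mathcal{O}(1/k^2)$ term of the bound. The stagewise method gives each stage a $1/(N+1)$ share of the samples, and this causes its additional factor $N$.

Under $F_{cc}$, the generator descends the nonconvex function $\frac12|r|^2$ and ignores the discriminator. Once a map contains a multiple of $F$, the two players interact and the trajectories rotate. We study that case next.

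\section{Analysis of the Rotating Dynamics}
\subsection{Centered Data: The Full System}
Let $\mu=0$, with $b$ and $w$ still trained from arbitrary values. Put $\Gamma=\Sigma^{-1}$ and
\[
\Phi=\tfrac12\big(\tr\Gamma P-\log\det\Gamma P-N\big),\qquad H=\Phi+\tfrac12b^\top\Gamma b+\tr\Gamma W^2+\tfrac12w^\top\Gamma w .
\]
The first two terms of $H$ add up to $KL(\mathcal{N}(b,P)\,\|\,\mathcal{N}(0,\Sigma))$.

\begin{lemma}\label{lem:energy}
If $\mu=0$ and $\det A\ne0$, then $\langle\nabla H,F\rangle=0$ and $\nabla^2H[F,F]\ge|F|^2/\|\Sigma\|$.
\end{lemma}

So the flow of $F$ stays on a level set of $H$, although $W$, $P$ and $\Sigma$ need not commute. Moreover, $H$ is convex in the direction of travel, which is what a look-ahead method needs. Consider
\begin{equation}\label{eq:eg}
\hat x_k=x_k-\rho F(\tilde x_k),\qquad x_{k+1}=x_k-\rho F(\hat x_k).
\end{equation}
Extragradient~\cite{korp} takes $\tilde x_k=x_k$. The optimistic method~\cite{popov,opt} takes $\tilde x_0=x_0$ and $\tilde x_k=\hat x_{k-1}$.

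\begin{theorem}\label{thm:eg}
Let $\mu=0$ and $\Sigma\succ0$.
\begin{enumerate}
\item[(a)] For every $\eta>0$, the flows of $F_{eg}$ and $F_{reg}$ are globally convergent, and $\Err$ decays exponentially.
\item[(b)] For every $x_0$ with $\det A_0\ne0$ there are $\rho_*,C>0$, depending only on $\Sigma$ and $H(x_0)$, such that both methods~\eqref{eq:eg} satisfy $\Err(x_k)\le C(1-\rho^2/C)^k$ for all $0<\rho\le\rho_*$.
\end{enumerate}
\end{theorem}

Unrolling $\Delta k$ discriminator steps of size $\rho$ gives the generator the loss $V+\rho\Delta k|r|^2$. The unrolled map $F_{unr}$ of~\cite{gm} is therefore a case of $F_{reg}$, and (a) covers it too.

\subsection{Learning the Covariance: The $(W,A)$-Subsystem}
With $b=\mu$ and $w=0$ held fixed, the game is $V=\langle W,\Sigma-AA^\top\rangle$. This is the subsystem used in the experiments of~\cite{gm}. It is also the restriction of the centered game to its invariant subspace $b=w=0$.

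\begin{theorem}\label{thm:lin}
Let $\alpha,\beta,\gamma\ge0$ and $\Sigma\succ0$. The flow of $F_{lin}$ on the $(W,A)$-subsystem is globally convergent if and only if $\gamma\ge\beta$ and $\gamma>0$. In that case $\Err$ decays exponentially. If $\beta>\gamma$, then $A\to0$ from a nonempty open set of starts.
\end{theorem}

The map $F_{\eta cc}$ has $\beta=\gamma$, so it converges for every $\eta>0$ and lies on the boundary of the convergent family. Any extra weight on the consensus term allows the generator to collapse.

\subsection{Uncentered Data: Cycles}
\begin{proposition}\label{prop:cycle}
Let $N=1$. For each of $F_{eg}$, $F_{\eta cc}$ and $F_{reg}$, there are $\mu\neq0$, $\Sigma>0$ and $\eta>0$ for which the flow on the full system has a nonconstant periodic orbit with $A>0$. The mean $\mu$ can be taken arbitrarily small.
\end{proposition}

Thus the hypothesis $\mu=0$ cannot be dropped from Theorem~\ref{thm:eg}(a), and Theorem~\ref{thm:flow} needs some restriction on $\eta$. Table~\ref{tab} collects the results.

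\begin{table}[ht]
\centering
\caption{Global convergence of the flows. Y: holds for all $\eta>0$ and all data in the row. N: fails in general. L: convergence holds for $\eta$ above a threshold that depends on the data and the start.}\label{tab}
\begin{tabular}{l|c|c|c|c|c|c}
System & $F$ & $F_{con}$ & $F_{reg},F_{unr}$ & $F_{eg}$ & $F_{\eta cc}$ & $F_{cc}$\\\hline
$(W,A)$ & N & N & Y & Y & Y & Y\\
Full, $\mu=0$ & N & N & Y & Y & L & Y\\
Full, any $\mu$ & N & N & N & N & N, L & Y
\end{tabular}
\end{table}

\section{Conclusion}
The failure of quasimonotonicity does not prevent global convergence on the LQ-GAN. \emph{Crossing-the-Curl} solves the whole game in one loop at the statistical rate, and extragradient and the optimistic method solve it when the data are centered. Three questions remain. We do not know whether $F_{\eta cc}$ converges globally on the full centered system for small $\eta$. The rates in Theorems~\ref{thm:eg} and~\ref{thm:lin} depend on the start through compactness and are not explicit. Finally, our stochastic analysis covers only $F_{cc}$.

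\appendix
\section{Appendix}

\subsection{The Generator Stays Away from Singularity}
\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
(a) Let $m=\|B\|$, so that $\frac14I+bb^\top\preceq mP$. For any $\phi=(W,w)$,
\[
\langle\phi,K\phi\rangle=4\tr WPW+|2Wb+w|^2\ge\frac{|W|^2+|2Wb|^2}{m}+|2Wb+w|^2\ge\frac{|W|^2}{m}+\frac{|w|^2}{1+m}.
\]
The last step applies Cauchy--Schwarz to $|w|\le|2Wb|+|2Wb+w|$. For the upper bound,
\[
\langle\phi,K\phi\rangle=\EE|2WG(z)+w|^2\le\big(2\|R\|^{1/2}|W|+|w|\big)^2\le(1+4\|R\|)|\phi|^2 .
\]

(b) Suppose $\dot\theta=M^\top(U,u)$ with $U$ symmetric. Then $\frac{d}{dt}A^{-1}=-2A^{-1}U$ and $\frac{d}{dt}(A^{-1}b)=A^{-1}u$, so
\begin{equation}\label{eq:Bdot}
\dot B=A^{-1}\big(-U+ub^\top+bu^\top\big)A^{-\top}.
\end{equation}
For every $y$ we have the identity
\begin{equation}\label{eq:square}
(R-yy^\top)-(b-y)b^\top-b(b-y)^\top=P-(b-y)(b-y)^\top .
\end{equation}
Its expectation is $E-cb^\top-bc^\top=P-\Sigma-cc^\top$. Taking $(U,u)=-(E,c)$ in~\eqref{eq:Bdot} gives the formula for $\dot B$. The inequality follows from
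\[
\tfrac14I+bb^\top\preceq(\tfrac14+2|\mu|^2)I+2cc^\top\preceq\tau(\Sigma+cc^\top).\qedhere
\]
\end{proof}

\subsection{Crossing-the-Curl Converges on the Full System}
\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Along the flow of $F_{cc}$, $\dot\Err=-2\langle r,Kr\rangle-2\langle\phi,K\phi\rangle\le0$. Sublevel sets of $\Err$ are bounded, so the flow exists for all $t\ge0$. Lemma~\ref{lem:barrier}(b) gives $\|B(t)\|\le\tau+\kappa_0e^{-t/\tau}$, and Lemma~\ref{lem:barrier}(a) gives $\dot\Err\le-2\Err/(1+\|B\|)$. The first claim follows from
\[
\int_0^t\frac{ds}{1+\tau+\kappa_0e^{-s/\tau}}=\frac{\tau}{1+\tau}\log\frac{(1+\tau)e^{t/\tau}+\kappa_0}{1+\tau+\kappa_0}\ge\frac{t}{1+\tau}-\log(1+\kappa_0).
\]

For $F_{\eta cc}$, rescale time to obtain~\eqref{eq:lin} with $\alpha=1/(2\eta)$, $\lambda=1$, $\nu=0$. We have $-W\preceq|\phi|I$ and $wb^\top+bw^\top\preceq2|\phi|(\frac14I+bb^\top)$. Hence~\eqref{eq:Bdot} gives
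\[
\dot B\preceq I-\big(1/\tau-6\alpha\sqrt\Err\big)B .
\]
Consider the maximal initial interval on which $6\alpha\sqrt\Err<1/(2\tau)$. It is nonempty by hypothesis, and on it $B\preceq\kappa I$. Since $\alpha\le1/(2+2\kappa)$, on this interval
\[
\tfrac12\dot\Err=-\alpha\langle\phi,r\rangle+\alpha\langle r,K\phi\rangle-\langle r,Kr\rangle-\langle\phi,K\phi\rangle\le\frac\alpha2\Err-\Big(1-\frac\alpha2\Big)\frac{\Err}{1+\kappa}\le-\frac{\Err}{2(1+\kappa)} .
\]
So $\Err$ decreases, the interval is $[0,\infty)$, and the decay is exponential.
\end{proof}

\subsection{An $\mathcal{O}(1/k)$ Rate in a Single Loop}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For symmetric $X$, let $d(X)$ be the Frobenius distance from $X$ to the convex set $\{X':X'\preceq\kappa I\}$. This function is convex. It is also monotone for $\preceq$, because the set is closed under subtracting positive semidefinite matrices. Put
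\[
a=\frac1{1+2\kappa},\qquad \bar\Err=\frac{2(1+\Err_0)}{\delta},\qquad \chi_k=\frac{\Err(x_k)}{\bar\Err}+\frac{d(B_k)^2}{\kappa^2},\qquad T=\inf\{k:\chi_k>1\}.
\]
Then $\chi_0\le\delta/2$. For $k<T$ we have $\Err(x_k)\le\bar\Err$ and $\|B_k\|\le2\kappa$. Therefore $\|A_k^{-1}\|^2\le8\kappa$, and Lemma~\ref{lem:barrier}(a) gives
\[
aI\preceq K_k\preceq(L+4|r_k|)I .
\]

Below, $C$ denotes quantities bounded by universal polynomials in $\kappa$, $\bar\Err$ and $\EE|y|^8$. Each requirement that $\rho_k$ be small has the form $C\rho_k\le1$ and is met by the choice of $k_*$. In Steps 1 and 2 we condition on the past, assume $k<T$, and drop the index $k$. Note that $|R|,|b|,L,v\le C$. Write $\hat r=(\hat E,\hat c)=r-\xi$, so that $\EE\xi=0$ and $\EE|\xi|^2=v$.

\textbf{Step 1: the error.} Since $r$ is quadratic in $\theta$,
\[
r_+=(I-\rho K)r+\rho K\xi+\rho^2q,\qquad |q|\le|M^\top\hat r|^2\le C(1+|y|^4).
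\]
For small $\rho$ we have $\|I-\rho K\|\le1-a\rho$ and $a\rho\le\frac12$. Expand the square and use $\EE|K\xi|^2\le(L+4|r|)^2v\le L^2v+C|r|$ to get
\[
\EE|r_+|^2\le(1-a\rho)^2|r|^2+\rho^2L^2v+C\rho^2|r|+C\rho^3 .
\]
Young's inequality gives $C\rho^2|r|\le\frac12a\rho|r|^2+C'\rho^3$, with $C'$ of the same kind as $C$. Also $v\ge\lambda_{\min}(\Sigma)\ge1/(2\kappa)$, so for small $\rho$ the cubic terms total at most $\rho^2L^2v$. Together with $|\phi_+|\le(1-a\rho)|\phi|$, this yields
\begin{equation}\label{eq:step1}
\EE\,\Err(x_+)\le(1-a\rho)\Err(x)+2L^2v\rho^2 .
\end{equation}

\textbf{Step 2: the matrix $B$.} Let $Y=I-2\rho\hat E$, so that $A_+=YA$ and $b_+=Yb-\rho\hat c$. Since $\hat E\preceq R$, for small $\rho$ we have $Y\succeq\frac12I$ whatever the sample is. Hence $A_+$ is invertible and
\[
B_+=A^{-1}\Big[\tfrac14Y^{-2}+(b-\rho Y^{-1}\hat c)(b-\rho Y^{-1}\hat c)^\top\Big]A^{-\top}.
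\]
Substitute $Y^{-1}=I+2\rho\hat EY^{-1}$, and use $\|Y^{-1}\|\le2$ and~\eqref{eq:square}. The result is
\[
B_+=B+\rho\big(I-A^{-1}\hat c\hat c^\top A^{-\top}\big)+\rho^2\Delta,\qquad|\Delta|\le C(1+|y|^4).
\]
Thus $B_+=\bar B+\rho\Xi+\rho^2\Delta$, where $\EE\Xi=0$, $\EE|\Xi|^2\le C$ and, by the inequality in Lemma~\ref{lem:barrier}(b),
\[
\bar B=B+\rho\big(I-A^{-1}(\Sigma+cc^\top)A^{-\top}\big)\preceq(1-\rho/\tau)B+(\rho/\tau)\,\tau I .
\]
Since $d(\tau I)=0$, monotonicity and convexity give $d(\bar B)\le d(B)\le\kappa$. Let $\Pi$ be the projection of $\bar B$ onto $\{X':X'\preceq\kappa I\}$. Then
\begin{equation}\label{eq:step2}
\EE\,d(B_+)^2\le\EE|\bar B-\Pi+\rho\Xi+\rho^2\Delta|^2\le d(B)^2+C\rho^2 .
\end{equation}

\textbf{Step 3: the good event.} By~\eqref{eq:step1} and~\eqref{eq:step2},
\[
\Pr(T\le k)\le\EE\chi_{k\wedge T}\le\frac\delta2+C\sum_{j\ge0}\rho_j^2\le\frac\delta2+\frac{C'}{k_0}.
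\]
So $\mathcal{G}=\{T=\infty\}$ has probability at least $1-\delta$ once $k_0\ge2C'/\delta$.

\textbf{Step 4: the rate.} Let $u_k=\EE[\Err(x_k)\mathbf{1}_{T>k}]$, $n=k+k_0$ and $g=8L^2v/a^2$. By~\eqref{eq:step1}, $u_{k+1}\le(1-2/n)u_k+g/n^2$. Since $(n-1)/n^2\le1/(n+1)$ and $(n-2)/n^3\le1/(n+1)^2$, induction gives $u_k\le g/n+\Err_0k_0^2/n^2$. Finally $\mathcal{G}\subseteq\{T>k\}$. The only property of $\kappa$ used was $\kappa\ge\max(\kappa_0,2\tau)$.
\end{proof}

\subsection{The Centered LQ-GAN Conserves an Energy}
\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $Q=R+2W^2+ww^\top$. Up to a constant, $H=\frac12\tr\Gamma Q-\log|\det A|$. The flow of $F$ is
\[
\dot W=\Sigma-R,\qquad\dot w=-b,\qquad\dot A=2WA,\qquad\dot b=2Wb+w .
\]
Hence $\dot R=2(WR+RW)+wb^\top+bw^\top$ and $\dot Q=2(W\Sigma+\Sigma W)$. It follows that $\frac12\tr\Gamma\dot Q=2\tr W=\frac{d}{dt}\log|\det A|$, which proves $\langle\nabla H,F\rangle=0$.

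Next, $\frac12\tr\Gamma Q$ is a quadratic form in $x$ with Hessian at least $I/\|\Sigma\|$. On the line $t\mapsto x-tF(x)$, the generator matrix is $(I+2tW)A$. The second derivative of $-\log|\det((I+2tW)A)|$ at $t=0$ is $4|W|^2\ge0$.
\end{proof}

\subsection{Extragradient and Optimism Dissipate the Energy}
\begin{proof}[Proof of Theorem~\ref{thm:eg}]
The set $\Omega=\{H\le H(x_0)\}$ is a compact subset of $\{\det A\ne0\}$. As a function of $P$, $\Phi$ has a positive definite Hessian and minimum value $0$ at $\Sigma$. On bounded sets, $|r|^2$ is comparable to $|P-\Sigma|^2+|b|^2$. Also $|F|^2=|r|^2+\langle\phi,K\phi\rangle$. With Lemma~\ref{lem:barrier}(a), these facts give
\begin{equation}\label{eq:comp}
H\asymp\Err\asymp|F|^2\quad\text{on }\Omega,
\end{equation}
where $\asymp$ means that each side is at most a constant times the other.

(a) Differentiating $\langle\nabla H,F\rangle=0$ in the direction $F$ gives $\langle\nabla H,JF\rangle=-\nabla^2H[F,F]$. Along the flow of $F_{eg}$ we therefore have $\dot H\le-\eta|F|^2/\|\Sigma\|$. The flow stays in $\Omega$, and~\eqref{eq:comp} gives exponential decay.

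The flow of $F_{reg}$ adds $-4\eta EA$ to $\dot A$ and $-2\eta(2Eb+b)$ to $\dot b$. Hence
\[
\dot H=-2\eta\big(2\tr\Gamma ER-2\tr E+b^\top\Gamma b\big)=-2\eta\big(2\tr\Gamma E^2+b^\top\Gamma b\big)\le-2\eta|r|^2/\|\Sigma\| ,
\]
and the flow stays in $\Omega$. There,
\[
\tfrac{d}{dt}\langle\phi,r\rangle=-|r|^2+\langle\phi,K\phi\rangle-2\eta\langle\phi,Kr\rangle\ge\tfrac12\langle\phi,K\phi\rangle-C|r|^2 .
\]
For small $\epsilon>0$, the function $H-\epsilon\langle\phi,r\rangle$ is thus comparable to $\Err$, and its derivative is at most a negative multiple of $\Err$.

(b) Choose $\epsilon>0$ such that the closed $\epsilon$-neighborhood $\Omega'$ of $\Omega$ avoids $\{\det A=0\}$. Let $\ell$ be a Lipschitz constant of $F$ on $\Omega'$. Take $\rho$ with $\rho\max_{\Omega'}|F|\le\epsilon$ and $8\ell\rho\le1$. We prove by induction that $x_k\in\Omega$, $\tilde x_k\in\Omega'$ and
\begin{equation}\label{eq:close}
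|F(\hat x_k)-F(\tilde x_k)|\le4\ell\rho|F(\tilde x_k)| .
\end{equation}
Note that~\eqref{eq:close} implies $|F(\tilde x_k)|\le2|F(\hat x_k)|$.

Suppose $x_k\in\Omega$ and $\tilde x_k\in\Omega'$. Then $\hat x_k$ and $x_{k+1}$ lie in the $\epsilon$-ball about $x_k$, which is contained in $\Omega'$. If $\tilde x_k=x_k$, then~\eqref{eq:close} is immediate. For the optimistic method with $k\ge1$,
\[
\hat x_k-\tilde x_k=-2\rho F(\tilde x_k)+\rho F(\tilde x_{k-1}).
\]
The previous step of the induction gives $|F(\tilde x_{k-1})|\le2|F(\tilde x_k)|$, so~\eqref{eq:close} holds again.

Put $f=F(\hat x_k)$. By~\eqref{eq:close}, $|x_{k+1}-\hat x_k|\le8\ell\rho^2|f|$, and $x_k-\hat x_k=\rho f+(x_{k+1}-\hat x_k)$. Expand $H(x_{k+1})$ and $H(x_k)$ about $\hat x_k$. The linear terms cancel, because $\langle\nabla H(\hat x_k),f\rangle=0$. The second and third derivatives of $H$ are bounded on $\Omega'$, so Lemma~\ref{lem:energy} gives
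\[
H(x_{k+1})-H(x_k)\le-\tfrac12\rho^2\nabla^2H(\hat x_k)[f,f]+C\rho^3|f|^2\le-\frac{\rho^2|f|^2}{4\|\Sigma\|}
\]
for $\rho$ below a threshold that does not depend on $k$. Thus $x_{k+1}\in\Omega$ and $\tilde x_{k+1}\in\Omega'$, which completes the induction. Finally, $|F(x_k)|\le(1+2\ell\rho)|f|\le2|f|$. By~\eqref{eq:comp}, $H(x_{k+1})\le(1-\rho^2/C)H(x_k)$, and the claim follows.
\end{proof}

\subsection{Classification of $F_{lin}$ on the $(W,A)$-Subsystem}
\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Here $E=P-\Sigma$, and~\eqref{eq:lin} reads
\[
\dot W=-\alpha E-2\lambda(WP+PW),\qquad\dot A=UA,\qquad U=2\alpha W-2\lambda E+4\nu W^2 .
\]
We will use
\begin{equation}\label{eq:U}
\tfrac{d}{dt}\tr P=2\tr UP,\qquad U\preceq2\alpha W+4\nu W^2+2\lambda\Sigma .
\end{equation}
We also use that an extreme eigenvalue of a smooth symmetric matrix $X(t)$ is locally Lipschitz. Almost everywhere its derivative is $u^\top\dot Xu$, for a corresponding unit eigenvector $u$.

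Put $\Psi_1=\tr\Gamma W^2$. From $\dot\Phi=\tr\Gamma UP-\tr U=\tr\Gamma UE$ and $\dot\Psi_1=2\tr\Gamma W\dot W$ we get
\begin{align}
\dot\Phi&=2\alpha\tr\Gamma WE+4\nu\tr\Gamma W^2E-2\lambda\tr\Gamma E^2,\label{eq:Phi}\\
\dot\Psi_1&=-2\alpha\tr\Gamma WE-4\lambda\tr\Gamma W^2E-4\lambda\big(|W|^2+\tr\Gamma WPW\big).\label{eq:Psi}
\end{align}

\textbf{Case 1: $\beta=\gamma=0$.} Then $\Phi+\Psi_1$ is conserved, so the flow is not globally convergent.

\textbf{Case 2: $\beta>\gamma$.} Now $\nu<0$. Choose $s_0\ge1$ such that $2\alpha s+4\nu s^2+2\lambda\|\Sigma\|\le-1$ for all $s\ge s_0$. Start with $W\succ2s_0I$ and $(\alpha+4\lambda)\tr P<1$. As long as $W\succeq s_0I$, \eqref{eq:U} gives $\tr P(t)\le e^{-2t}\tr P(0)$. During this time the least eigenvalue $s$ of $W$ satisfies $\dot s\ge-(\alpha+4\lambda)s\tr P$, so $s\ge2s_0e^{-1/2}>s_0$. The condition $W\succeq s_0I$ therefore persists. The equation for $W$ is affine with bounded coefficients, so the solution is global, and $A\to0$.

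\textbf{Case 3: $\gamma\ge\beta$ and $\gamma>0$.} Now $\lambda>0$ and $0\le\nu\le\lambda$. We first show that $W$ is bounded on bounded time intervals, and construct a function $\Psi_0(W)$ with
\begin{equation}\label{eq:Psi0}
\dot\Psi_0+2\alpha\tr\Gamma WE\le-\mathcal{D}
\end{equation}
for an explicit $\mathcal{D}\ge0$.

If $\alpha=0$, take $\Psi_0=|W|^2$ and $\mathcal{D}=8\lambda\tr WPW$. Then~\eqref{eq:Psi0} is an equality and $W$ is bounded.

If $\alpha>0$, rescale time so that $\alpha=1$, and put $Z=I+2\lambda W$. Then
\[
\dot Z=2\lambda(\Sigma+P-ZP-PZ).
\]
A unit eigenvector $u$ of $Z$ with eigenvalue $s$ has $u^\top\dot Zu=2\lambda\big(u^\top\Sigma u+(1-2s)u^\top Pu\big)$. So the least eigenvalue grows at rate at least $2\lambda\,\lambda_{\min}(\Sigma)$ while it is at most $\frac12$. The largest grows at rate at most $2\lambda\|\Sigma\|$ while it is at least $\frac12$. Hence $W$ is bounded on bounded intervals.

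For either value of $\alpha$, \eqref{eq:U} now shows that the solution is global. When $\alpha=1$, we also have $Z\succeq\frac12I$ from some finite time on, and we restart the clock at that time. Put $Y=Z^{-1}$ and
\[
\Psi_0=\tr\Gamma W^2Y=\frac{1}{4\lambda^2}\tr\Gamma(Z+Y-2I).
\]
Using cyclicity of the trace and the symmetry of all the factors,
\begin{align*}
2\lambda\big(\dot\Psi_0+2\tr\Gamma WE\big)&=\tr\big[(\Gamma-Y\Gamma Y)(\Sigma+P-ZP-PZ)\big]+2\tr\big[\Gamma(Z-I)(P-\Sigma)\big]\\
&=-\tr\big[\Gamma(I-Y)P(I-Y)\big]-\big(\tr Y\Gamma Y\Sigma+2\tr Z-3N\big).
\end{align*}
The first trace on the last line is nonnegative. With $X=\Gamma^{1/2}Y\Sigma^{1/2}$ we have $\tr Y\Gamma Y\Sigma=|X|^2\ge\tr X^2=\tr Y^2$. Since $s^{-2}+2s-3=(s-1)^2(2s+1)/s^2$, inequality~\eqref{eq:Psi0} holds with
\[
\mathcal{D}=2\lambda\tr\big[W^2(2Z+I)Y^2\big].
\]

For either value of $\alpha$, define
\[
\mathcal{L}=\Phi+\frac\nu\lambda\Psi_1+\Big(1-\frac\nu\lambda\Big)\Psi_0 .
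\]
Adding~\eqref{eq:Phi}, \eqref{eq:Psi} and~\eqref{eq:Psi0} with these weights cancels the indefinite terms:
\[
\dot{\mathcal{L}}\le-2\lambda\tr\Gamma E^2-4\nu|W|^2-(1-\nu/\lambda)\mathcal{D}.
\]
Both $\Psi_0$ and $\Psi_1$ are nonnegative and tend to infinity with $|W|$, subject to $Z\succeq\frac12I$ when $\alpha=1$. So the trajectory stays in a compact set on which $P\succ0$. On that set $\Phi\asymp|E|^2$ and $\Psi_0\asymp\Psi_1\asymp\mathcal{D}\asymp|W|^2$. Hence $\mathcal{L}\asymp\Err$ and $\dot{\mathcal{L}}\le-\mathcal{L}/C$.
\end{proof}

\subsection{Periodic Orbits for Uncentered Data}
\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
We use a Lyapunov--Schmidt reduction near $\mu=0$, $S=\frac14$, where the mean and the variance oscillate at the same frequency. Write $4S=1+h$. On $\{A>0\}$ we may use $(\phi,r)$ as coordinates, and the three flows take the form
\[
\dot\phi=-r-\lambda_1K\phi,\qquad\dot r=K(\phi-\lambda_2r+2\nu W\phi),
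\]
where
\[
K=I+K_1+\begin{bmatrix}4E&2c\\2c&0\end{bmatrix},\qquad K_1=\begin{bmatrix}h&2\mu\\2\mu&0\end{bmatrix}.
\]
The triple $(\lambda_1,\lambda_2,\nu)$ is $(\eta,\eta,\eta)$ for $F_{eg}$, $(2\eta,2\eta,0)$ for $F_{\eta cc}$, and $(0,2\eta,0)$ for $F_{reg}$. Let $\zeta=\lambda_1+\lambda_2$, a positive multiple of $\eta$, and let $p=(h,\mu,\zeta)$.

Near $(\phi,r,p)=0$, the first equation can be solved analytically for $r$. The system is then equivalent to
\begin{equation}\label{eq:osc}
\ddot\phi+\phi=-K_1\phi-\zeta\dot\phi+\mathcal{Q}(\phi)+\mathcal{R},\qquad\mathcal{Q}(\phi)=(4W\dot W+2w\dot w,\;2W\dot w).
\end{equation}
Here $\mathcal{R}$ is analytic in $(\phi,\dot\phi,p)$, and $\mathcal{R}=\mathcal{O}\big(|\zeta|\,n(n+|p|)\big)$ with $n=|\phi|+|\dot\phi|$.

Set $p=\epsilon^2(\hat h,\hat\mu,\hat\zeta)$ and $\omega^2=1+\epsilon^2\hat\omega$. We look for a solution
\[
\phi(t)=\epsilon\phi_1(\omega t)+\epsilon^2\psi(\omega t),\qquad\phi_1(s)=(1,\,-1-i)e^{is}+\text{c.c.},
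\]
where c.c.\ is the complex conjugate and $\psi$ is real and $2\pi$-periodic with no $e^{\pm is}$ components. With derivatives taken in $s$,
\[
\mathcal{Q}(\phi_1)=\big[(4i-4,\;2-2i)e^{2is}+\text{c.c.}\big]+(0,4).
\]

First remove the $e^{\pm is}$ components of~\eqref{eq:osc} and divide by $\epsilon^2$. The resulting equation is smooth in $\epsilon$, and at $\epsilon=0$ it reads $\psi''+\psi=\mathcal{Q}(\phi_1)$. On periodic functions without these components, $\psi\mapsto\psi''+\psi$ is an isomorphism from $C^2$ to $C^0$. Near any fixed value of $(\hat h,\hat\mu,\hat\zeta,\hat\omega)$, the implicit function theorem gives a solution $\psi$ that is smooth in these parameters and in small $\epsilon$. At $\epsilon=0$ it equals
\[
\psi_0=\Big[\big(\tfrac43(1-i),\;\tfrac23(i-1)\big)e^{2is}+\text{c.c.}\Big]+(0,4).
\]

It remains to satisfy the $e^{is}$ component. Write $\phi_1=(f_1,f_2)$ and $\psi_0=(g_1,g_2)$. The term of $\mathcal{Q}(\phi_1+\epsilon\psi_0)$ that is linear in $\epsilon$ has coefficient
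\[
\big((4f_1g_1+2f_2g_2)',\;2f_1g_2'+2g_1f_2'\big).
\]
The $e^{is}$ coefficients of its two entries are
\[
i\big[\tfrac{16}3(1-i)-\tfrac83i-8(1+i)\big]=16-\tfrac83i,\qquad-\tfrac83(1+i)+\tfrac{16}3=\tfrac83(1-i).
\]
Since $\mathcal{Q}(\phi_1)$ has no $e^{is}$ component and $\mathcal{R}=\mathcal{O}(\epsilon^4)$, the $e^{is}$ component of~\eqref{eq:osc} divided by $\epsilon^3$ is smooth. Divide its second entry by $-1-i$. At $\epsilon=0$ we obtain
\[
-\hat\omega=-\hat h+2(1+i)\hat\mu-i\hat\zeta+16-\tfrac83i,\qquad-\hat\omega=(1-i)\hat\mu-i\hat\zeta+\tfrac83i .
\]
These are four real affine equations in four unknowns, with the unique solution
\[
\hat\mu=\tfrac{16}9,\qquad\hat\zeta=\tfrac89,\qquad\hat\omega=-\tfrac{16}9,\qquad\hat h=\tfrac{160}9 .
\]
Their linear part is therefore invertible, and the implicit function theorem continues this solution to all small $\epsilon>0$. For such $\epsilon$, both $\mu$ and $\eta$ are positive and of order $\epsilon^2$, and $\Sigma=S-\mu^2$ is close to $\frac14$. The orbit is nonconstant because its first harmonic is $\epsilon\phi_1$. Along it, $A^2=\frac14+\mathcal{O}(\epsilon)>0$.
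\end{proof}

\end{document}
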